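\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{auxlemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{De-biased estimation for conditional linear programs:\\ short proofs from the optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on partially identified parameters are often averages, over covariates, of the values of linear programs whose inputs must be estimated. Ben-Michael (2025) introduced a primal-dual and an entropic estimator of such bounds and derived an asymptotic expansion for each. This paper gives short, self-contained proofs of both expansions, with the same rates. For the primal-dual estimator, one reduced-cost identity controls the bias in both directions, and no auxiliary linear programs are needed. For the entropic estimator, the gradient is a Lipschitz function of the objective and the logarithm of the solution, and this function does not involve the regularization parameter. This removes the need for Hessian bounds and for a perturbation analysis of singular values. The argument also drops a condition linking the regularization parameter to the error in the constraints, so that with a known objective the parameter may grow arbitrarily fast.
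\end{abstract}

\section{Introduction}

When a parameter is identified only through linear restrictions that hold conditional on covariates, its sharp lower bound is the expected value of a linear program (LP). The objective and right-hand side of this program are regression functions. Its value is not differentiable in them, so the usual theory of one-step estimation does not apply directly.

\citet{benmichael} proposes two de-biased estimators for this problem. The main result (Theorem~1 there) expands a primal-dual estimator into a centered average and a higher-order remainder. Its counterparts (Theorems~2 and~3) do the same for an entropic estimator. The proofs pass through eleven lemmas, and they import a representation of weighted least squares and two bounds on the error of entropic penalization.

This paper proves these theorems, and the asymptotic normality that follows from them, with four short lemmas. We use only textbook facts from linear programming, linear algebra, calculus and probability. Two observations shorten the argument.

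The first concerns the primal-dual estimator (Section~\ref{sec:pd}). The original proof bounds the error from selecting a wrong basis by solving two auxiliary primal-dual pairs of programs that mix true and estimated inputs. We write that error exactly, in two ways, in terms of reduced costs. The sign violations that enter the margin conditions then bound both the size of the error and the probability that it occurs.

The second concerns the entropic estimator (Section~\ref{sec:ent}). The original proof bounds three blocks of a Hessian and tracks a smallest singular value between the true and estimated constraints. We write the whole gradient as one fixed Lipschitz function of the objective and the log-solution, and read off the movement of the log-solution from the first-order condition. The same first-order condition bounds the regularization error, by a single inequality that holds at every level of regularization.

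\paragraph{Related literature.}
The closest work is \citet{benmichael}, to which the estimators and theorems are due. We also keep several of its ideas: isolating the contribution of the selected basis, bounding its sign violations by the nuisance errors, perturbing the constraints and the objective one at a time, and simplifying the entropic gradient with determinant weights and the first-order condition. We know of no other proof that allows both inputs to be estimated.

One strand of related work treats non-smooth functionals through margin conditions \citep{audibert,luedtke,levis}. \citet{khandamiryan} do so for conditional LPs with a known objective, and \citet{ji} obtain one-sided validity from weak duality. Our use of the margin conditions is the usual one, as is our sample-splitting lemma \citep{chernozhukov,kennedy}.

A second strand studies entropic smoothing. \citet{weed} bounds the regularization error by splitting the solution between optimal and suboptimal vertices. We borrow this splitting, but apply the first-order condition where that paper uses entropy inequalities. \citet{whitehouse} derive the corresponding bias rate for softmax smoothing under a margin-type condition.

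Finally, the representation of a weighted inverse as an average of basis inverses goes back to Dikin \citep[see][]{vanderbei} and \citet{bental}; we include its classical proof. The scalar inequality behind Eqn~\eqref{eq:monotone} is familiar from self-concordant analyses of logistic models \citep{bach,faury}.

\section{Conditional linear programs and their bases}
\label{sec:setup}

Let $A\in\R^{J\times K}$ be a known matrix of rank $J$, and let $b:\mathcal X\to\R^J$ and $c:\mathcal X\to\R^K$ be bounded functions of covariates $X\in\mathcal X$. The target is $\theta_L=\E[\theta_L(X)]$, where
\[
\theta_L(x)=\min_{p\in\mathcal P(x)}\ip{c(x)}{p},\qquad \mathcal P(x)=\{p\ge0: Ap=b(x)\}.
\]
Each $\mathcal P(x)$ is assumed non-empty and bounded. Hence $Ap\neq0$ on the probability simplex, and by compactness
\begin{equation}\label{eq:bounded}
\textstyle\sum_k p_k\lesssim|Ap|\qquad\text{for all }p\ge0 .
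\end{equation}
Here $|\cdot|$ is the Euclidean norm. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_2$ the $L^2$ norm. Constants, written $C$ or hidden in $\lesssim$, depend only on $A$, $\|b\|_\infty$, $\|c\|_\infty$ and the constants in the assumptions. We write $t_\pm=\max\{\pm t,0\}$ and set $\min\emptyset=\infty$ unless stated otherwise.

A \emph{basis} is a set $B$ of $J$ column indices for which the submatrix $A_B$ is invertible. Let $M_B\in\R^{K\times J}$ be $A_B^{-1}$ padded with zero rows outside $B$, so that $AM_B=I$. There are finitely many such matrices. Suppressing $x$, the primal solution, dual solution, reduced costs and value of $B$ are
\[
p_B=M_Bb,\qquad \lambda_B=M_B'c,\qquad s_B=c-A'\lambda_B,\qquad \theta_B=\ip{c}{p_B}=\ip{\lambda_B}{b}.
\]
Its primal and dual \emph{violations} are
\[
u_B=\max_k\,(p_{B,k})_-,\qquad v_B=\max_k\,(s_{B,k})_- .
\]
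A basis is \emph{optimal} if $u_B=v_B=0$. Then $p_B$ solves the LP, $\lambda_B$ solves its dual $\max\{\ip{\lambda}{b}:A'\lambda\le c\}$, and $\theta_B=\theta_L(x)$. An optimal basis always exists, and we let $B^*(x)$ be the first one in a fixed ordering.

\section{Estimation}
\label{sec:estimation}

We observe $n$ iid copies of a vector $O$ that contains $X$, and write $\Pn$ for the sample average. Stack the nuisance functions as $z=(b,c)$ and their de-biasing functions as $\varphi=(\varphi^{(b)},\varphi^{(c)})$. Denote their estimates by $\hat z$ and $\hat\varphi$, and put $\delta=(\delta_b,\delta_c)=(\hat b-b,\hat c-c)$. Assumptions, theorems and corollaries carry the same numbers as in the current version of \citet{benmichael}. We omit the clauses of the assumptions that we do not use.

\begin{assumption}\label{a:mean}
$\E[\varphi(O)\mid X]=0$.
\end{assumption}

\begin{assumption}\label{a:rates}
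$\sup_x\E[|\varphi(O)|^2\mid X=x]<\infty$. The estimates come from an independent training sample, the estimated LP is feasible for almost all $x$, and $\|\delta\|_\infty+\|\hat\varphi-\varphi\|_\infty=o_p(1)$. For a rate $r_n$ and all bounded $f:\mathcal X\to\R^{J+K}$,
\[
\big|\E\ip{f(X)}{\delta(X)+\hat\varphi(O)}\big|\lesssim\|f\|_\infty\, r_n .
\]
\end{assumption}

Throughout, $\E$ and $P$ are conditional on the training sample, all functions are measurable, and null sets of $x$ are discarded. We work on the event $\|\delta\|_\infty\le1$, whose probability tends to one.

\subsection{The primal-dual estimator via reduced costs}
\label{sec:pd}

\paragraph{Estimator and margins.}
Let $\widehat B(x)$ be a basis that is optimal for the inputs $\hat z(x)$, and put $\hat p=M_{\widehat B}\hat b$ and $\hat\lambda=M_{\widehat B}'\hat c$. The estimator, and its analogue with the true nuisance functions but the same solutions, are
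\[
\hat\theta_L=\Pn\big[\ip{\hat c+\hat\varphi^{(c)}}{\hat p}+\ip{\hat\lambda}{\hat\varphi^{(b)}}\big],\qquad
\tilde\theta_L=\Pn\big[\ip{c+\varphi^{(c)}}{\hat p}+\ip{\hat\lambda}{\varphi^{(b)}}\big].
\]
The dual infeasibility gap and the optimality detection gap are
\[
\mathcal E_\lambda(x)=\min\{v_B: v_B>0\},\qquad
\mathcal E_p(x)=\min\{u_B: v_B=0,\ \theta_B<\theta_L(x)\}.
\]
The margin conditions refer to an exponent $\alpha>0$.

\begin{assumption}\label{a:dual}
$P(\mathcal E_\lambda(X)\le t)\lesssim t^\alpha$ for $t>0$.
\end{assumption}

\begin{assumption}\label{a:primal}
$P(\mathcal E_p(X)\le t)\lesssim t^\alpha$ for $t>0$.
\end{assumption}

\paragraph{Reduced costs.}
The next lemma contains all of the linear programming needed for the main theorem. It is the simplex method's formula for a change in cost, used once from each of two bases. Quantities such as $\theta_{\widehat B}$ and $u_{\widehat B}$ evaluate the selected basis at the \emph{true} inputs.

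\begin{lemma}\label{lem:reduced}
For every $x$ and every basis $B$,
\begin{equation}\label{eq:reduced}
\theta_B-\theta_L(x)=\ip{s_{B^*}}{p_B}=-\ip{s_B}{p_{B^*}} .
\end{equation}
Consequently,
\begin{equation}\label{eq:chain}
-|\delta_b|\ \lesssim\ -u_{\widehat B}\ \lesssim\ \theta_{\widehat B}-\theta_L(x)\ \lesssim\ v_{\widehat B}\ \lesssim\ |\delta_c| .
\end{equation}
\end{lemma}

\paragraph{Expansion and inference.}
By \eqref{eq:chain}, the selected basis overshoots by $O(|\delta_c|)$ at most, and it can overshoot only when $\mathcal E_\lambda\lesssim|\delta_c|$. Multiplying size by probability, and treating the other direction in the same way, gives the main theorem.

\begin{theorem}\label{thm:pd}
Under Assumptions~\ref{a:mean}--\ref{a:dual},
\[
\hat\theta_L-\theta_L\le\tilde\theta_L-\E[\tilde\theta_L]+O_p\big(r_n+\|\delta_b\|_2\|\delta_c\|_2+\|\delta_c\|_\infty^{1+\alpha}\big)+o_p(n^{-1/2}).
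\]
Under Assumptions~\ref{a:mean}--\ref{a:primal},
\[
\hat\theta_L-\theta_L=\tilde\theta_L-\E[\tilde\theta_L]+O_p\big(r_n+\|\delta_b\|_2\|\delta_c\|_2+\|\delta_b\|_\infty^{1+\alpha}+\|\delta_c\|_\infty^{1+\alpha}\big)+o_p(n^{-1/2}).
\]
\end{theorem}

The theorem allows degenerate and non-unique solutions. For a normal limit, the choice among solutions must not matter. Given an optimal primal-dual pair $(p^*,\lambda^*)$, let $g=\theta_L(X)+\ip{\lambda^*}{\varphi^{(b)}}+\ip{p^*}{\varphi^{(c)}}$ and $V_L=\Var(g)$. A solution is \emph{non-degenerate} if it is basic and has $J$ positive coordinates.

\begin{assumption}\label{a:normal}
(i) One of the following holds almost surely, with $f$ a scalar function: (a) the primal solution is unique and $\varphi^{(b)}=f(O)b(X)$; (b) some primal solution is non-degenerate and $\varphi^{(c)}=f(O)c(X)$; (c) the primal solution is unique and non-degenerate. (ii) The argument of the second $O_p$ term in Theorem~\ref{thm:pd} is $o_p(n^{-1/2})$. (iii) $V_L>0$.
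\end{assumption}

\begin{corollary}\label{cor:pd}
Under Assumptions~\ref{a:mean}--\ref{a:normal}, $\sqrt{n/V_L}\,(\hat\theta_L-\theta_L)\Rightarrow N(0,1)$.
\end{corollary}

\subsection{The entropic estimator via logarithmic coordinates}
\label{sec:ent}

\paragraph{Estimator.}
The set $U=\{Ap:p_k>0\text{ for all }k\}$ is open and convex. For $\eta>0$ and $(b,c)\in U\times\R^K$, let
\[
p^\eta(b,c)=\argmin_{p\ge0,\ Ap=b}\ \ip{c}{p}+\frac1\eta\sum_k p_k(\log p_k-1),\qquad
\Theta^\eta(b,c)=\ip{c}{p^\eta(b,c)} .
\]
The objective is strictly convex and the feasible set is compact. Since $t\log t$ has slope $-\infty$ at zero, the unique minimizer has positive coordinates. It is therefore characterized by
\begin{equation}\label{eq:foc}
Ap=b,\qquad \log p+\eta c=A'\mu\quad\text{for some }\mu\in\R^J,
\end{equation}
where functions of vectors act coordinatewise.

\begin{assumption}\label{a:strict}
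For some $\kappa>0$ and almost all $x$, both $b(x)$ and $\hat b(x)$ lie in $\{Ap:\min_kp_k\ge\kappa\}$.
\end{assumption}

The regularized bound is $\theta_L^\eta=\E[\Theta^\eta(z(X))]$. The estimator and its oracle version are
\[
\hat\theta_L^\eta=\Pn\big[\Theta^\eta(\hat z)+\ip{\nabla\Theta^\eta(\hat z)}{\hat\varphi}\big],\qquad
\tilde\theta_L^\eta=\Pn g^\eta,\qquad g^\eta=\Theta^\eta(z)+\ip{\nabla\Theta^\eta(z)}{\varphi}.
\]

\paragraph{Stability of the gradient.}
Let $\sigma^\eta(b,c)>0$ be the smallest eigenvalue of $A\diag(p^\eta(b,c))A'$. The following lemma takes the place of the Hessian analysis. Its first bound involves $\sigma^\eta$ at one endpoint only, and neither bound requires the two points to be close.

\begin{lemma}\label{lem:gradient}
The map $p^\eta$ is smooth on $U\times\R^K$. At points of this set with coordinates bounded in absolute value by $\|z\|_\infty+1$, we have $|\nabla\Theta^\eta|\lesssim1$ and
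\begin{align}
|\nabla\Theta^\eta(\bar b,c)-\nabla\Theta^\eta(b,c)|&\lesssim\min\{1,\ |\bar b-b|/\sigma^\eta(b,c)\},\label{eq:moveb}\\
|\nabla\Theta^\eta(b,\bar c)-\nabla\Theta^\eta(b,c)|&\lesssim(1+\eta)\,|\bar c-c|,\label{eq:movec}
\end{align}
with constants that do not depend on $\eta$.
\end{lemma}

\paragraph{Expansion and inference.}
Combining Lemma~\ref{lem:gradient} with the mean value theorem handles fixed and growing $\eta$ together.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{a:mean}, \ref{a:rates} and~\ref{a:strict}, with $\eta$ fixed,
\[
\hat\theta_L^\eta=\tilde\theta_L^\eta+O_p\big(r_n+\|\delta_b\|_2^2+\|\delta_c\|_2^2\big)+o_p(n^{-1/2}).
\]
\end{theorem}

To compare with the unregularized bound, define the gap to the next-best vertex,
\[
\Delta(x)=\min\{\theta_B-\theta_L(x):u_B=0,\ \theta_B>\theta_L(x)\},
\]
with $\Delta(x)=0$ if every vertex is optimal. This is the gap that \citet{benmichael} describes and uses in the proof. The formula displayed there can differ from it at degenerate vertices, and Appendix~\ref{sec:example} shows that the theorem requires the version given here.

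\begin{assumption}\label{a:gap}
Either $0<\alpha<\infty$ and $P(0<\Delta(X)\le t)\lesssim t^\alpha$ for $t>0$, or $\alpha=\infty$ and $P(0<\Delta(X)<\Delta_0)=0$ for some $\Delta_0>0$.
\end{assumption}

Put $\rho_\alpha(\eta)=\eta^{-(1+\alpha)}$ for finite $\alpha$, and $\rho_\infty(\eta)=e^{-C\eta}$ for a suitable constant $C>0$.

\begin{theorem}\label{thm:growing}
Let $\eta$ depend on $n$, and let Assumptions~\ref{a:mean}, \ref{a:rates}, \ref{a:strict} and~\ref{a:gap} hold. Suppose that $\E[\sigma^\eta(z(X))^{-q}]\lesssim1$ for some $q\in(0,1]$ and that $\eta\|\delta_c\|_2=o_p(1)$. Then
\begin{align*}
\hat\theta_L^\eta-\theta_L=\tilde\theta_L^\eta-\theta_L^\eta
&+O_p\big(\rho_\alpha(\eta)+r_n+\eta\|\delta_b\|_2\|\delta_c\|_2+\eta\|\delta_c\|_2^2+\|\delta_b\|_\infty^{1+q}\big)\\
&+o_p(n^{-1/2}).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:ent}
Suppose also that the argument of this $O_p$ term is $o_p(n^{-1/2})$ and that $V^\eta=\Var(g^\eta)$ is bounded away from zero. Then $\sqrt{n/V^\eta}\,(\hat\theta_L^\eta-\theta_L)\Rightarrow N(0,1)$.
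\end{corollary}

The original theorem additionally assumes $\eta\|\delta_b\|_2=o_p(1)$, and the original corollary assumes $\eta=o(n^{1/2})$ and a Lindeberg condition. None of these is needed. The original condition $V^\eta>0$, on the other hand, has to be read uniformly in $n$ (Appendix~\ref{sec:example}).

\section{Discussion}

Both estimators add a linear correction to a plugin value, so one sample-splitting lemma reduces each expansion to inequalities about a single LP. Those inequalities come from the optimality conditions: the signs of $p_{B^*}$ and $s_{B^*}$ for the primal-dual estimator, and Eqn~\eqref{eq:foc} for the entropic one.

The proof also shows where the cost of weak regularization arises. The factor $\eta$ appears in \eqref{eq:movec} but not in \eqref{eq:moveb}. Under the moment condition on $\sigma^\eta$, an upper limit on $\eta$ is therefore needed only when the objective is estimated. As in the original analysis, $J$ and $K$ are fixed and the constants involve the norms of the $M_B$. We have not revisited the extensions to policy learning or to uniformity over distributions.

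\clearpage
\appendix
\numberwithin{equation}{section}

\section{Worked example of the gap and variance conditions}
\label{sec:example}

This example explains two conventions in Section~\ref{sec:ent} and is not used in the proofs. Let $X$ be uniform on $(0,1)$, and take
\[
A=\begin{pmatrix}1&1&1&1\\0&1&-1&1\end{pmatrix},\qquad b=(1,0),\qquad c(x)=(0,0,0,x).
\]
The inputs are known, so $\delta=\varphi=\hat\varphi=0$. Here $\theta_L(x)=0$ and $\Delta(x)=x/2$, so Assumption~\ref{a:gap} holds with $\alpha=1$. By \eqref{eq:foc}, $p^\eta$ is proportional to $(\sqrt{1+w},\,1,\,1+w,\,w)$ with $w=e^{-\eta x}$. Thus $\sigma^\eta\gtrsim1$ and $\Theta^\eta(z(x))\asymp xe^{-\eta x}$. For $\eta\ge1$ this gives $\theta_L^\eta\asymp\eta^{-2}$ and $0<V^\eta\lesssim\eta^{-3}$.

The displayed definition of the gap in \citet{benmichael} minimizes $\theta_B-\theta_L(x)$ over bases with $u_B=0<v_B$. The basis $\{1,4\}$ is of this kind and has value zero. Read literally, that gap vanishes for all $x$, which permits $\alpha=\infty$. With $\eta=n^{1/8}$, the expansion would then give $\theta_L^\eta=o(n^{-1/2})$, whereas $\theta_L^\eta\asymp n^{-1/4}$.

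Next take $\alpha=1$ and $\eta=n^{1/3}$. All rate conditions hold and $V^\eta>0$ for each $n$. Yet the statistic in Corollary~\ref{cor:ent} has variance one and mean $\gtrsim\sqrt{n/\eta}\to\infty$. Positivity of $V^\eta$ for each $n$ is therefore not enough.

\section{Auxiliary results and proofs}
\label{sec:proofs}

\subsection{Two auxiliary lemmas}

\begin{auxlemma}[Sample splitting]\label{lem:split}
Let $F,\hat F:\mathcal X\to\R$ and $G,\hat G:\mathcal X\to\R^{J+K}$ be bounded by a constant. They may depend on $n$ and on the training sample. If Assumption~\ref{a:rates} holds and $\|\hat F-F\|_2+\|\hat G-G\|_2=o_p(1)$, then
\[
\Pn\big[\hat F+\ip{\hat G}{\hat\varphi}\big]=(\Pn-\E)\big[F+\ip{G}{\varphi}\big]+\E\big[\hat F-\ip{\hat G}{\delta}\big]+O_p(r_n)+o_p(n^{-1/2}).
\]
\end{auxlemma}

\begin{proof}
Put $\hat h=\hat F+\ip{\hat G}{\hat\varphi}$ and $h=F+\ip{G}{\varphi}$. By Assumption~\ref{a:rates},
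\[
\|\hat h-h\|_2\lesssim\|\hat F-F\|_2+\|\hat G-G\|_2+\|\hat\varphi-\varphi\|_2=o_p(1).
\]
Chebyshev's inequality, given the training sample, yields $(\Pn-\E)(\hat h-h)=o_p(n^{-1/2})$. Finally, $\E\hat h-\E[\hat F-\ip{\hat G}{\delta}]=\E\ip{\hat G}{\delta+\hat\varphi}=O_p(r_n)$.
\end{proof}

\begin{auxlemma}[Regularization error]\label{lem:approx}
There is a constant $C_1$ such that, for all $\eta>0$ and all $x$ with $b(x)\in U$,
\[
0\le\Theta^\eta(z(x))-\theta_L(x)\le\frac{C_1}{\eta}\,e^{-\eta\Delta(x)/C_1}\,\mathbf 1\{\Delta(x)>0\}.
\]
\end{auxlemma}

\begin{proof}
The error is non-negative because $p=p^\eta(z(x))$ is feasible. Suppose it is positive. Then $\Delta>0$, and $p=(1-t)p^*+tw$, where $t\in(0,1]$, $p^*$ is optimal and $w$ is a convex combination of suboptimal vertices. The error equals $t\gamma$, with $\gamma=\ip{c}{w-p^*}\ge\Delta$.

Take the inner product of the second equation in \eqref{eq:foc} with $w-p^*\in\ker A$. Since $p\ge tw$, and $p$, $p^*$, $w$ are bounded by \eqref{eq:bounded},
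\[
\eta\gamma=\ip{p^*}{\log p}-\ip{w}{\log p}\le C-\sum_{k:\,w_k>0}w_k\log(tw_k)\le C_0\big(1+\log(1/t)\big).
\]
Thus $t\le e^{1-2s}$, where $s=\eta\gamma/C_1$ and $C_1=2C_0$. As $se^{1-s}\le1$, we get $t\gamma\le(C_1/\eta)se^{1-2s}\le(C_1/\eta)e^{-s}$, and $s\ge\eta\Delta/C_1$.
\end{proof}

\subsection{Proofs for the primal-dual estimator}

\begin{proof}[Proof of Lemma~\ref{lem:reduced}]
For any two bases $B$ and $\bar B$, we have $Ap_B=b$ and hence
\[
\ip{s_{\bar B}}{p_B}=\ip{c}{p_B}-\ip{\lambda_{\bar B}}{b}=\theta_B-\theta_{\bar B}.
\]
Applying this to $B$ and $B^*$ in both orders gives \eqref{eq:reduced}. The vectors $s_{B^*}$ and $p_{B^*}$ are non-negative and bounded, which gives the two inner inequalities in \eqref{eq:chain}. For the outer two, note that $p_{\widehat B}$ is within $C|\delta_b|$ of $\hat p\ge0$, and $s_{\widehat B}$ is within $C|\delta_c|$ of $\hat c-A'\hat\lambda\ge0$.
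\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
Apply Lemma~\ref{lem:split} with $\hat F=\ip{\hat c}{\hat p}$, $F=\ip{c}{\hat p}$ and $G=\hat G=(\hat\lambda,\hat p)$. Its left side is $\hat\theta_L$ and its centered term is $\tilde\theta_L-\E[\tilde\theta_L]$. Expanding $\theta_{\widehat B}=\ip{\hat c-\delta_c}{M_{\widehat B}(\hat b-\delta_b)}$ gives
\[
\hat F-\ip{\hat G}{\delta}=\theta_{\widehat B}-\ip{\delta_c}{M_{\widehat B}\delta_b}.
\]
The last term has mean $O(\|\delta_b\|_2\|\delta_c\|_2)$ by Cauchy--Schwarz. It remains to bound the mean of $W=\theta_{\widehat B}-\theta_L(X)$, for which we use \eqref{eq:chain} throughout.

If $v_{\widehat B}>0$, then $\mathcal E_\lambda\le v_{\widehat B}\lesssim\|\delta_c\|_\infty$. By Assumption~\ref{a:dual} this event has probability $\lesssim\|\delta_c\|_\infty^\alpha$. Outside it $W\le0$, and always $W\lesssim\|\delta_c\|_\infty$. Hence $\E W_+\lesssim\|\delta_c\|_\infty^{1+\alpha}$, which proves the first claim.

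If $v_{\widehat B}=0$ and $W<0$, then $\mathcal E_p\le u_{\widehat B}\lesssim\|\delta_b\|_\infty$. By Assumption~\ref{a:primal} this event has probability $\lesssim\|\delta_b\|_\infty^\alpha$. Since always $W_-\lesssim\|\delta_b\|_\infty$,
\[
\E W_-\lesssim\|\delta_b\|_\infty\big(\|\delta_b\|_\infty^\alpha+\|\delta_c\|_\infty^\alpha\big)\lesssim\|\delta_b\|_\infty^{1+\alpha}+\|\delta_c\|_\infty^{1+\alpha},
\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pd}]
Under Assumption~\ref{a:normal}(i), every optimal pair gives the same $g$. Indeed, a non-degenerate primal solution determines $\lambda^*$ by complementary slackness. In cases (a) and (b), the term of $g$ that involves a possibly non-unique solution equals $f(O)\theta_L(X)$.

We may therefore compute $g$ from the basis $B^\circ$ that equals $\widehat B$ when $\widehat B$ is optimal for the true LP, and $B^*$ otherwise. Put $F=\theta_L(X)$ and $G=(\lambda_{B^\circ},p_{B^\circ})$, and keep $\hat F,\hat G$ as above. Let $\tau(x)>0$ be the smallest positive value of $u_B+v_B$ over all bases. By \eqref{eq:chain}, $\widehat B$ is optimal unless $\tau\le C\|\delta\|_\infty$, so
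\[
\|\hat F-F\|_2^2+\|\hat G-G\|_2^2\lesssim\|\delta\|_\infty^2+P\big(\tau(X)\le C\|\delta\|_\infty\big)=o_p(1).
\]
Lemma~\ref{lem:split} applies, and its bias term is the one bounded in the previous proof. Thus $\hat\theta_L-\theta_L=(\Pn-\E)g+o_p(n^{-1/2})$. Since $\E g^2<\infty$, the central limit theorem completes the proof.
\end{proof}

\subsection{Proofs for the entropic estimator}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Write $p=p^\eta(b,c)$ and
\[
D=\diag(p),\qquad S=ADA',\qquad M=DA'S^{-1},\qquad N=I-MA.
\]
Then $NDA'=0$ and $ND=DN'$.

\emph{A formula for the gradient.} Eqn~\eqref{eq:foc} reads $A\exp(A'\mu-\eta c)=b$, and the Jacobian of the left side in $\mu$ is the invertible matrix $S$. So $p^\eta$ is smooth by the implicit function theorem. Differentiating gives $A\,dp=db$ and $dp=D(A'd\mu-\eta\,dc)$, whence
\begin{equation}\label{eq:dp}
dp=MA\,dp+N\,dp=M\,db-\eta DN'\,dc.
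\end{equation}
Now $d\Theta^\eta=\ip{c}{dp}+\ip{p}{dc}$, and $-\eta NDc=ND\log p$ by \eqref{eq:foc}. Therefore
\begin{equation}\label{eq:grad}
\nabla\Theta^\eta=\big(M'c,\ \ p+N(p\log p)\big).
\end{equation}
The right side is a function of $(\log p,c)$ in which $\eta$ does not appear.

\emph{This function is bounded and Lipschitz.} For $a\in\R^K$, let $\tilde A$ be $A$ with row $j$ replaced by $a'$. Cramer's rule and the Cauchy--Binet formula give
\[
(M'a)_j=\frac{\det(AD\tilde A')}{\det(ADA')}=\sum_B\omega_B\frac{\det\tilde A_B}{\det A_B}=\sum_B\omega_B\,(M_B'a)_j,
\]
where the weights $\omega_B\propto\det(A_B)^2\exp(\sum_{k\in B}\log p_k)$ sum to one. These are softmax weights, so $|\partial\omega_B/\partial\log p_k|\le1$. Hence $M=\sum_B\omega_BM_B$ and $N$ are bounded Lipschitz functions of $\log p$. So are $p$ and $p\log p$ on the region $\max_k\log p_k\le C$, which contains our solutions by \eqref{eq:bounded}. Thus $|\nabla\Theta^\eta|\lesssim1$ by \eqref{eq:grad}, and with $y=\log p^\eta(\bar b,\bar c)-\log p$,
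\[
|\nabla\Theta^\eta(\bar b,\bar c)-\nabla\Theta^\eta(b,c)|\lesssim\min\{1,|y|\}+|\bar c-c|.
\]

\emph{Movement of $\log p$.} If $\bar b=b$, then \eqref{eq:dp} gives $d\log p=-\eta N'dc$ along the segment from $c$ to $\bar c$. So $|y|\lesssim\eta|\bar c-c|$, which proves \eqref{eq:movec}.

If $\bar c=c$, then \eqref{eq:foc} gives $y=A'\nu$ for some $\nu$. For real $t$ we have $t(e^t-1)\ge t^2/(1+|t|)$, because $e^{|t|}\ge1+|t|$. Hence
\begin{equation}\label{eq:monotone}
|\nu|\,|\bar b-b|\ \ge\ \ip{\nu}{\bar b-b}=\sum_kp_ky_k(e^{y_k}-1)\ \ge\ \frac{\nu'S\nu}{1+|y|}\ \ge\ \frac{\sigma^\eta(b,c)\,|\nu|^2}{1+|y|}.
\end{equation}
Since $|y|\lesssim|\nu|$, we obtain $\min\{1,|y|\}\le2|y|/(1+|y|)\lesssim|\bar b-b|/\sigma^\eta(b,c)$, which proves \eqref{eq:moveb}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:growing}]
Let $(F,G)$ and $(\hat F,\hat G)$ be the value and gradient of $\Theta^\eta$ at $z(x)$ and $\hat z(x)$. Put $m=\min\{1,|\delta_b|/\sigma^\eta(z)\}$ and $R=\hat F-F-\ip{\hat G}{\delta}$.

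Move along straight lines from $(b,c)$ to $(\hat b,c)$ and then to $(\hat b,\hat c)$. This path stays in $U\times\R^K$. By Lemma~\ref{lem:gradient}, the gradient is bounded along it, and varies by $\lesssim m$ on the first segment and by $\lesssim(1+\eta)|\delta_c|$ on the second. Applying the mean value theorem on each segment gives
\begin{gather*}
|\hat F-F|\lesssim|\delta|,\qquad |\hat G-G|\lesssim m+(1+\eta)|\delta_c|,\\
|R|\lesssim m|\delta_b|+(1+\eta)\big(|\delta_b||\delta_c|+|\delta_c|^2\big).
\end{gather*}
In both theorems $(1+\eta)\|\delta_c\|_2=o_p(1)$, and $\E g^\eta=\E F$ by Assumption~\ref{a:mean}. So, provided $\|m\|_2=o_p(1)$, Lemma~\ref{lem:split} yields
\begin{equation}\label{eq:master}
\hat\theta_L^\eta=\tilde\theta_L^\eta+\E R+O_p(r_n)+o_p(n^{-1/2}).
\end{equation}

For fixed $\eta$, the function $\sigma^\eta$ is continuous and positive on $U\times\R^K$. By Assumption~\ref{a:strict} and \eqref{eq:bounded}, $z(x)$ stays in a compact subset of this set. Thus $m\lesssim|\delta_b|$ and $|R|\lesssim|\delta|^2$, with constants that now depend on $\eta$. Theorem~\ref{thm:fixed} follows from \eqref{eq:master}.

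For Theorem~\ref{thm:growing}, the inequality $\min\{1,t\}\le t^q$ and the moment condition give $\E m^2\le\E m\lesssim\|\delta_b\|_\infty^q$. So \eqref{eq:master} holds, and it remains to bound $\E R$ and $\theta_L^\eta-\theta_L$. If $\eta<1$, both are $\lesssim1\lesssim\rho_\alpha(\eta)$ in absolute value. If $\eta\ge1$, then
\[
\E|R|\lesssim\|\delta_b\|_\infty^{1+q}+\eta\|\delta_b\|_2\|\delta_c\|_2+\eta\|\delta_c\|_2^2,
\]
while Lemma~\ref{lem:approx} and Fubini's theorem give
\[
0\le\theta_L^\eta-\theta_L\le\frac{C_1}{\eta}\int_0^\infty e^{-s}\,P\big(0<\Delta(X)\le C_1s/\eta\big)\,ds.
\]
By Assumption~\ref{a:gap}, the integral is $\lesssim\eta^{-\alpha}$ for finite $\alpha$, and at most $e^{-\eta\Delta_0/C_1}$ for $\alpha=\infty$. In either case $\theta_L^\eta-\theta_L\lesssim\rho_\alpha(\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
Theorem~\ref{thm:growing} gives $\hat\theta_L^\eta-\theta_L=(\Pn-\E)g^\eta+o_p(n^{-1/2})$. By Lemma~\ref{lem:gradient}, the functions $g^\eta$ share the square-integrable envelope $C(1+|\varphi|)$. Since $V^\eta$ is bounded away from zero, Lindeberg's condition holds by dominated convergence, and Slutsky's theorem gives the result.
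\end{proof}

\end{document}
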